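\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Hidden Convexity of PCA:\\ Sharp Thresholds and the Price of Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a leading eigenvector in dimension $d$ can be obtained from a convex problem with about $d$ variables, a question raised in \cite{shamir}. The parametrization and the decoding of the solution are arbitrary, and may be random. For eigengap $\lambda$ and a warm start at distance $\rho$, we prove that the number of variables required jumps from $d$ to $d^2$ at $\rho\approx\sqrt\lambda$. Without a warm start, and for data in the unit ball, the number is $d+\min\{d^2,1/\lambda^2\}$. Both statements hold up to logarithmic factors, for objectives which are affine in the covariance matrix and are minimized to polylogarithmically many bits. We also prove a quadratic lower bound for arbitrary convex losses, and show that convex-concave problems need only $\tilde O(d)$ variables. The proofs rest on a two-way correspondence between bits of precision and rounds of adaptivity.
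\end{abstract}

\section{Introduction}

Given vectors $x_1,\ldots,x_n\in\reals^d$, the basic task in principal component analysis is to find the leading eigenvector $v_1$ of $A=\frac1n\sum_ix_ix_i^\top$, that is, to solve
\begin{equation}\label{eq:pca}
\min_{w:\norm{w}=1}\;-\frac1n\sum_{i=1}^n\inner{w,x_i}^2 .
\end{equation}
This is a finite sum in $d$ variables, but it is not convex. Replacing $ww^\top$ by a positive semidefinite matrix of trace one gives a convex finite sum, at the cost of $\Theta(d^2)$ variables.

In his analysis of the VR-PCA algorithm, Shamir \cite{shamir} asked whether convexity can be had without this blow-up, at least near the optimum. If so, fast solvers for convex finite sums could be applied to PCA directly. For eigengap $\lambda$, he proved that the negative Rayleigh quotient is strongly convex on a suitable set, given a point within $O(\lambda)$ of $v_1$, and that this construction fails at distance of order $\sqrt\lambda$. Convexity, in the geodesic sense, was later shown to hold up to distance of order $\sqrt\lambda$ \cite{av}; see also \cite{epic}. In another direction, shift-and-invert methods \cite{gh,ghj} reduce PCA to a short sequence of convex problems in $d$ variables. However, these problems involve an estimate of the top eigenvalue, and their summands are not convex.

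All of these results concern specific objectives. They leave open whether another parametrization, possibly with a few times more variables, is convex on a much larger region. General lower bounds on the dimension of convex losses have been developed for prediction problems \cite{ra,ffw}. They construct a bad input from the loss itself, so they do not apply when the loss is drawn at random. Moreover, relaxing exactness can reduce the dimension drastically \cite{nueve,zhang}. Since the usual eigenvector algorithms are approximate and start from a random vector, a convincing answer should allow both approximation and randomness.

In this paper we give such an answer. Our contributions are the following:
\begin{itemize}
\item In Section~\ref{sec:bits}, we relate convex problems in $m$ variables, solved to $b$ bits, to algorithms which make about $b$ rounds of $m$ linear measurements. The relation goes both ways, and is not specific to PCA.
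\item In Section~\ref{sec:warm}, we show that $\sqrt\lambda$ is the radius of convexity of the \emph{problem}, whichever objective affine in $A$ is used. From a warm start at distance $\rho\gg\sqrt\lambda$, one needs either nearly $d^2$ variables, or about $\rho/\sqrt\lambda$ bits of precision. The latter bound is tight up to logarithmic factors.
\item In Section~\ref{sec:global}, we show that without a warm start, the number of variables is $\tilde\Theta(d+\min\{d^2,\lambda^{-2}\})$. In particular, PCA is globally convex in $\tilde O(d)$ variables when $\lambda\ge d^{-1/2}$. For small eigengaps, the size of the semidefinite program is optimal up to a constant, even among arbitrary random convex losses. In contrast, a convex-concave finite sum with $\tilde O(d)$ variables always exists.
\end{itemize}

\section{Some Preliminaries and Notation}\label{sec:prelim}

For a symmetric matrix, $s_1\ge s_2\ge\ldots$ are its eigenvalues, $s_1-s_2$ is its eigengap, and $v_1$ is a unit leading eigenvector. For matrices, $\norm{\cdot}$ is the spectral norm and $\inner{Q,M}=\Tr(Q^\top M)$. The letters $c,C$ denote positive numerical constants, which may change between occurrences. We assume $d\ge C$, take $\lambda,\epsilon\in(0,1]$, and write $L=\log(d/(\lambda\epsilon))$. We will use the Davis--Kahan bound \cite{yws}: if a matrix has eigengap $g$, a perturbation $E$ moves $v_1$ by at most $3\norm{E}/g$, up to sign.

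A \emph{formulation with $m$ variables} consists of a compact convex set $\Zc\subset\reals^m$, a continuous convex objective $F:\Zc\to[0,1]$ for each input, and a measurable decoder $\psi$ from $\Zc$ to the unit sphere. All three may depend on $d,\lambda$ and a random seed, but only $F$ depends on the input. A \emph{$\xi$-minimizer} is a point $z$ with $F(z)\le\min F+\xi$. The formulation has \emph{accuracy $\epsilon$} and \emph{precision $b$} (a positive integer) if for each input, with probability at least $2/3$ over the seed,
\[
\text{every $2^{-b}$-minimizer $z$ has $\psi(z)$ within distance $\epsilon$ of $\pm v_1$.}
\]
We consider three kinds of formulations:
\begin{itemize}
\item In a \emph{loss formulation}, the input is a data set of any size in the unit ball, whose covariance $A$ has eigengap at least $\lambda$. The objective is $\frac1n\sum_i\ell(z,x_i)$, where each $\ell(\cdot,x)$ is continuous, convex and $[0,1]$-valued.
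\item A \emph{covariance formulation} is a loss formulation with $\ell(z,x)=h(z)+x^\top\Phi(z)x$, for continuous $h,\Phi$. Its objective is $h(z)+\inner{\Phi(z),A}$. The semidefinite program is an example, with $m\le d^2$ and $b=O(L)$.
\item In a \emph{local formulation}, we are also given a unit vector $w_0$ and $\rho\le1$, and the inputs are
\[
\Ac(\lambda,\rho)=\{A:\ 0\preceq A\preceq I,\ \ s_1-s_2\ge\lambda,\ \ \norm{v_1-w_0}\le\rho\}.
\]
The objective is again $h(z)+\inner{\Phi(z),A}$, but it only has to be convex and $[0,1]$-valued for $A\in\Ac(\lambda,\rho)$. Nothing is required of individual summands. The construction of \cite{shamir} is of this kind.
\end{itemize}
Some bound on the precision is necessary. If the numbers $\phi(x)$ are linearly independent over the rationals, the exact minimizer of $\frac1n\sum_i(z-\phi(x_i))^2$ is a single number which determines $A$.

Finally, a \emph{measurement} of an unknown symmetric matrix $M$ is the exact value $\inner{Q,M}$, for a symmetric $Q$ of our choice. An algorithm with $R$ \emph{rounds} makes $R$ batches of measurements of predetermined sizes, choosing each batch from the earlier answers. Its computation is unrestricted.

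\section{Bits of Precision and Rounds of Adaptivity}\label{sec:bits}

If an objective is affine in $M$, then each gradient costs $m$ measurements. Deriving lower bounds for convex relaxations from query lower bounds is an idea of Feldman, Guzm\'an and Vempala \cite{fgv}. For our purposes, though, a generic solver is too slow: without conditioning assumptions it uses at least of order $m$ gradients, and $m^2$ measurements can reveal the entire matrix.

Our observation is that a formulation is convex for many inputs at once, and this forces it to be well-conditioned \emph{relative to itself}. The objective of a known reference input is then an excellent preconditioner.

\begin{lemma}\label{lem:sim}
Let $F_M(z)=h(z)+\inner{\Phi(z),M}$, with $h,\Phi$ continuous on a compact convex $\Zc\subset\reals^m$, and let $\delta\in(0,\frac14]$. There is a randomized algorithm with $R$ rounds of $m$ measurements, whose output $\hat z$ satisfies
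\[
\E F_M(\hat z)-\min F_M\le2(2\delta)^R
\]
whenever $F_{M/\delta}$ and $F_{-M/\delta}$ are convex and $[0,1]$-valued.
\end{lemma}

\begin{proof}
Write $F=F_M$. Both $F$ and $h$ are convex combinations of $F_{\pm M/\delta}$, so they are convex and $[0,1]$-valued. Moreover, the functions
\begin{equation}\label{eq:rel}
F-(1-\delta)h=\delta F_{M/\delta},\qquad(1+\delta)h-F=\delta F_{-M/\delta}
\end{equation}
are convex. Suppose first that $h,\Phi$ are smooth near $\Zc$, and let $\Bc(z,z')=h(z)-h(z')-\inner{\nabla h(z'),z-z'}$. We run the Bregman gradient method \cite{bbt,lfn}, in the spirit of \cite{dane}:
\[
z_0\in\arg\min_{\Zc}h,\qquad z_{t+1}\in\arg\min_{z\in\Zc}\ \inner{\nabla F(z_t),z}+(1+\delta)\Bc(z,z_t).
\]
Each step takes one round. Let $z^*$ minimize $F$. Using the second function in (\ref{eq:rel}), then the optimality condition for $z_{t+1}$, and then the first function in (\ref{eq:rel}), we get
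\begin{align*}
F(z_{t+1})&\le F(z_t)+\inner{\nabla F(z_t),z_{t+1}-z_t}+(1+\delta)\Bc(z_{t+1},z_t)\\
&\le F(z_t)+\inner{\nabla F(z_t),z^*-z_t}+(1+\delta)\big(\Bc(z^*,z_t)-\Bc(z^*,z_{t+1})\big)\\
&\le F(z^*)+2\delta\,\Bc(z^*,z_t)-(1+\delta)\Bc(z^*,z_{t+1}).
\end{align*}
So both $F(z_{t+1})-F(z^*)$ and $\Bc(z^*,z_{t+1})$ are at most $2\delta\Bc(z^*,z_t)$. Since $\Bc(z^*,z_0)\le h(z^*)-h(z_0)\le1$, the point $z_R$ is a $(2\delta)^R$-minimizer.

In general, pass to the affine hull of $\Zc$, and let $\xi$ have a smooth density supported on a closed ball in the interior of $\Zc$. Let $\eta=(2\delta)^R$, and replace every $F_M(z)$ by $\E F_M((1-\eta)z+\eta\xi)$. The new functions are smooth near $\Zc$ and satisfy the same hypotheses, and by convexity the minimum grows by at most $\eta$. Run the method on them, and output $(1-\eta)z_R+\eta\xi$.
\end{proof}

In the other direction, an adaptive algorithm can be turned into a single convex problem. We state this for algorithms whose steps are quadratic subproblems. Let $\Dc$ be a set of matrices and $\Gamma\ge2$. In step $t=1,\ldots,R$, the algorithm picks a parameter $\pi_t$ from a compact convex set, and receives the $z$-part of the stationary point of a function $f_t(z,y;\pi_t,A)$. The variable $y$ may be absent. We call the algorithm \emph{admissible} if:
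\begin{itemize}
\item $f_t$ is a quadratic polynomial in $(z,y)$, whose coefficients are affine in $\pi_t$ and in $A$ separately;
\item for all $\pi_t$ and $A\in\Dc$, these coefficients are at most $\Gamma$ in magnitude, $f_t$ is $\frac1\Gamma$-strongly convex in $z$ and strictly concave in $y$, and its stationary point has coordinates in $[-1,1]$.
\end{itemize}
For example, a round of measurements corresponds to $f_t=\frac12\norm z^2-\sum_jz_j\inner{Q_j,A}$. In a \emph{$\zeta$-rounded run}, where $\zeta\in(0,1)$, each coordinate of each answer is rounded to a grid of width $\zeta$, with its own independent uniform shift.

\begin{lemma}\label{lem:compile}
Consider an admissible algorithm with $R$ steps and $m$ variables in total. There are a random decoder and a random function $\Lc_A(z,y)$ on $[-1,1]^m$, affine in $A$, with the following properties for every $A\in\Dc$. The function $\Lc_A$ is smooth, $[0,1]$-valued, convex in $z$ and concave in $y$. With probability at least $0.99$, every $2^{-b}$-minimizer of $\max_y\Lc_A(\cdot,y)$ is decoded to the output of the $\zeta$-rounded run, where $b=O(R\log(m\Gamma/\zeta))$.
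\end{lemma}

To apply Lemma~\ref{lem:sim}, we need a lower bound on rounds. Let $W$ be a $D\times D$ GOE matrix, normalized so that $\inner{Q,W}\sim N(0,2\norm Q_F^2/D)$ for symmetric $Q$, and let $u$ be an independent uniform unit vector.

\begin{lemma}\label{lem:rounds}
Let $R\ge1$, $D\ge CR^4$, $\tau=1/R$ and $M=W+(1+\tau)uu^\top$. Suppose an algorithm with $R$ rounds returns a unit vector $w$ such that $\inner{w,v_1(M)}^2\ge\frac12$ with probability at least $\frac12$. Then it makes at least $cD^2/R^4$ measurements.
\end{lemma}

This distribution, and the strategy of tracking the information about $u$, are due to Simchowitz, El Alaoui and Recht \cite{ser}, who studied matrix-vector products. Kacham and Woodruff \cite{kw} studied general measurements with a large spike, where the bound on rounds is at most logarithmic. We need general measurements together with a spike just above the critical value. The proofs of Lemmas~\ref{lem:compile} and~\ref{lem:rounds} appear in Subsections~\ref{sub:compile} and~\ref{sub:rounds}.

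\section{Warm-Start and the Radius of Convexity}\label{sec:warm}

We can now state what a warm start is worth.

\begin{theorem}\label{thm:local}
Consider local formulations for $\Ac(\lambda,\rho)$, and let $\kappa=\rho/\sqrt\lambda$.
\begin{enumerate}
\item[(a)] If $\kappa\le\frac1{10}$, there is one with accuracy $\epsilon$, $m=d-1$ and $b=O(L)$.
\item[(b)] If $\kappa\ge\frac1{10}$, there is one with accuracy $\epsilon$, $m=O(d\kappa L)$ and $b=O(\kappa L^2)$.
\item[(c)] Every one with accuracy $\sqrt\lambda$ and precision $b\le\min\{c\kappa/\log^2d,\ d^{1/6}\}$ has
\[
m\ \ge\ \frac{c\,d^2}{b^5\log^{11}d}.
\]
\end{enumerate}
\end{theorem}

Part (a) is the construction of \cite{shamir} at the radius found in \cite{av}, and we include it for completeness. The main statement is (c). At polylogarithmic precision, once $\rho$ exceeds $\sqrt\lambda$ by a polylogarithmic factor, the semidefinite program has essentially the smallest possible size, although it ignores the warm start. This holds even if we only wish to get within $\sqrt\lambda$ of $v_1$.

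Parts (b) and (c) together give the price of using fewer variables. Suppose $\kappa\le d^{\alpha/6}$ for a fixed $\alpha\in(0,\frac12)$, and $L=O(\log d)$. Then the smallest precision of a formulation with $d^{2-\alpha}$ variables and accuracy $\sqrt\lambda$ is $1+\kappa$, up to logarithmic factors. In other words, the objective must be minimized to an error which is exponentially small in $\rho/\sqrt\lambda$.

The proof appears in Subsection~\ref{sub:local}. The role of $\sqrt\lambda$ comes from the fact that $\Ac(\lambda,\rho)$ is not convex. Averaging two inputs whose eigenvectors lie on opposite sides of $w_0$ lowers the top eigenvalue by about $\rho^2$, and the objective must remain convex there. This provides the margin required by Lemma~\ref{lem:sim}, on a scale $\rho^2$, and within that margin we embed linear systems of condition number up to about $\rho^2/\lambda$.

\section{Convexity without a Warm-Start}\label{sec:global}

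We now turn to data in the unit ball, with no initial point.

\begin{theorem}\label{thm:cov}
There is a covariance formulation with accuracy $\epsilon$, precision $O(L^3)$, and $O((d+\lambda^{-2})L^2)$ variables. Conversely, every covariance formulation with accuracy $\frac12$ and precision $b$ has
\[
m\ \ge\ c\left(\frac db+\frac{\min\{d^2,\lambda^{-2}\}}{b^9}\right).
\]
If $\lambda\le d^{-1-\alpha}$ and $b\le K\log_2d$ for fixed $\alpha,K>0$, then $m=\Omega(d^2)$.
\end{theorem}

Together with the semidefinite program, this shows that at polylogarithmic precision, the optimal number of variables is $\tilde\Theta(d+\min\{d^2,\lambda^{-2}\})$. For small eigengaps, a more complicated dependence on the data does not help:

\begin{theorem}\label{thm:loss}
Every loss formulation with accuracy $\frac12$ and precision $b$ has
\[
m\ \ge\ c\left(\frac db+\frac{\min\{d^2,\lambda^{-4/3}\}}{b^8\log d}\right).
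\]
If $\lambda\le d^{-3/2-\alpha}$ and $b\le K\log_2d$ for fixed $\alpha,K>0$, then $m=\Omega(d^2)$.
\end{theorem}

The displayed bounds in both theorems also hold for a sequence of $J$ convex problems with $m$ variables, each chosen from the solutions of the previous ones, once $b$ is replaced by $J(b+\log_2J)$. Thus, for small eigengaps, PCA does not reduce to polylogarithmically many convex loss minimizations with $d^{2-\Omega(1)}$ variables and polylogarithmic precision. In this sense, the non-convex summands of \cite{gh,ghj} are unavoidable.

The picture changes completely for saddle point problems. Define a \emph{saddle formulation} like a covariance formulation, but with objective $\max_y\frac1n\sum_i\ell(z,y,x_i)$, where $\ell$ is convex in $z$, concave in $y$ and affine in $xx^\top$. We count the variables in both $z$ and $y$.

\begin{theorem}\label{thm:saddle}
For every $\lambda$, there is a saddle formulation with accuracy $\epsilon$, precision $O(L^3)$, and $O(dL^2)$ variables.
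\end{theorem}

PCA therefore gives a nearly quadratic separation between convex and convex-concave finite sums.

We note some limitations. The formulations produced by Lemma~\ref{lem:compile} show that the lower bounds are tight, but we do not propose them as practical methods. The lower bounds deteriorate polynomially with $b$, and we have not optimized the exponents. Finally, for arbitrary losses there is a gap between $\lambda^{-4/3}$ and $\lambda^{-2}$, which we leave open.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:compile}}\label{sub:compile}

The seed consists of the algorithm's coins and the grid shifts. Let $(z_t^*,y_t^*)$ be the stationary point in step $t$ of the rounded run, and let $\nu=\zeta/(200m)$. Each coordinate of $z^*$ is independent of its own shift. Hence, with probability at least $0.99$, all coordinates are at distance more than $\nu$ from the discontinuities of the rounding. Call this the good event.

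Fix the seed. For arbitrary $z=(z_1,\ldots,z_R)$, let $\pi_t(z_{<t})$ be the parameter chosen by the algorithm after receiving the rounded $z_1,\ldots,z_{t-1}$. Let the decoder return its output after receiving the rounded $z$. Let $\bar\pi_t$ be the convolution of $\pi_t$, in each coordinate, with a fixed smooth density rescaled to have support $[-\nu/2,\nu/2]$. Define
\[
\Lc_A(z,y)=\sum_{t=1}^R\eta^tg_t(z,y),\qquad g_t(z,y)=f_t\big(z_t,y_t;\bar\pi_t(z_{<t}),A\big).
\]
This function is affine in $A$ and concave in $y$.

The coefficients of $g_t$, as a polynomial in $(z_t,y_t)$, are convolutions of functions bounded by $\Gamma$. So their partial derivatives of order at most two are $O(\Gamma/\nu^2)$, and on the cube the Hessian of $g_t$ has norm at most some $K=\mathrm{poly}(m\Gamma/\zeta)$, with $K\ge1$. The second derivative of $g_t$ along a direction $v$ in the $z$ variables is therefore at least
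\[
\tfrac1\Gamma\norm{v_t}^2-2K\norm{v_t}\norm{v_{<t}}-K\norm{v_{<t}}^2\ \ge\ \tfrac1{2\Gamma}\norm{v_t}^2-3\Gamma K^2\norm{v_{<t}}^2 .
\]
Take $\eta=1/(24\Gamma^2K^2)$. Since $\sum_t\eta^t\norm{v_{<t}}^2\le2\eta\sum_t\eta^t\norm{v_t}^2$, the function $\Lc_A$ is $\frac{\eta^R}{4\Gamma}$-strongly convex in $z$.

On the good event, each $\bar\pi_t$ is constant near $z^*$ and equals the parameter used in the run. So the gradient of $\Lc_A$ vanishes at $(z^*,y^*)$, and
\[
\max_y\Lc_A(z,y)\ \ge\ \Lc_A(z,y^*)\ \ge\ \max_y\Lc_A(z^*,y)+\frac{\eta^R}{8\Gamma}\norm{z-z^*}^2 .
\]
Every $\frac{\eta^R\nu^2}{8\Gamma}$-minimizer is thus within $\nu$ of $z^*$, and has the same rounding. Finally, $|\Lc_A|\le\mathrm{poly}(m\Gamma)$, so rescaling it to $[0,1]$ costs $O(\log(m\Gamma))$ additional bits. \qed

\subsection{Proof of Lemma~\ref{lem:rounds}}\label{sub:rounds}

We first record the spectral properties of $M$. They are a crude version of the deformed Wigner law (see \cite{ser}), and have a short proof. Write $\theta=1+\tau$ and $\mu_0=\E s_1(M)$.

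\begin{lemma}\label{lem:spec}
We have $2\le\mu_0\le5$, and with probability at least $0.99$,
\[
\norm M\le5,\quad\max_{i,j}|M_{ij}|\le C\sqrt{\tfrac{\log D}D},\quad|s_1-\mu_0|\le\tfrac{\tau^2}{12},\quad s_1-s_2\ge\tfrac{\tau^2}4,\quad\inner{u,v_1}^2\ge\tfrac{\tau^2}8 .
\]
\end{lemma}

\begin{proof}
In a suitable orthonormal basis starting with $u$, the matrix $W$ is tridiagonal, with centered diagonal entries, and with entry $(j,j+1)$ distributed as $\chi_{D-j}/\sqrt D$ \cite{de}. The mean of this entry is at least $\sqrt{(D-j-1)/D}\ge1-\frac{j+1}D$. The vector $y=(\theta^{-j})_{j=1}^D$ has $\norm y^2\le1/(\theta^2-1)$, so
\[
\mu_0\ge(\theta^2-1)\Big(\frac1\theta+2\sum_{j\ge1}\theta^{-2j-1}\big(1-\tfrac{j+1}D\big)\Big)\ge\theta+\frac1\theta-\frac6{\tau D}\ge2+\frac{5\tau^2}{12}.
\]
(The terms with $j\ge D$ are negative, so they may be included.) We use the standard bounds $\Pr(s_1(W)>2+t)\le e^{-Dt^2/4}$ \cite{ds} and, by Gaussian concentration, $\Pr(|s_1(M)-\mu_0|>t)\le2e^{-Dt^2/4}$. Since $D\tau^4\ge C$, we may take $t=\tau^2/12$, and get $s_1(M)-s_1(W)\ge\tau^2/4$. The eigengap bound follows from $s_2(M)\le s_1(W)$. The overlap bound follows from $s_1(M)\le s_1(W)+\theta\inner{u,v_1}^2$. The remaining claims follow from $\theta\le2$, the tail bound for $\pm W$, and a union bound over the entries.
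\end{proof}

\subsubsection*{Part I: Information Grows Slowly}

Fix the algorithm's coins, and let $N$ be the number of measurements. We may assume $N\le D(D+1)/2$, and by Gram--Schmidt, that the measurement matrices $Q_j$ are orthonormal. Let $P_t$ be the orthogonal projection onto the span of those used in the first $t$ rounds. Let $I_t$ be the mutual information between $u$ and the answers in these rounds, and let
\[
a_t^2=\tfrac12\E\norm{P_t(uu^\top)}_F^2 .
\]
Given $u$ and the earlier answers, the $j$-th answer has law $N(\theta u^\top Q_ju,2/D)$. Comparing with independent $N(0,2/D)$ answers, the chain rule for relative entropy gives $I_t\le\theta^2Da_t^2/2$.

We use Talagrand's inequality on the sphere \cite{ov}: a distribution with relative entropy $H$ from the uniform one can be coupled with it at mean squared distance at most $2H/(D-2)$. Apply this to the posterior of $u$ after $t$ rounds. For any $1$-Lipschitz function $f$ determined by these rounds, Minkowski's inequality gives
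\begin{equation}\label{eq:transport}
\sqrt{\E f(u)^2}\ \le\ \sqrt{\E f(u')^2}+\sqrt{\frac{2I_t}{D-2}}\ \le\ \sqrt{\E f(u')^2}+(1+2\tau)a_t ,
\end{equation}
where $u'$ is uniform and independent of the answers.

The function $f(u)=\norm{P_{t+1}(uu^\top)}_F/\sqrt2$ is determined by the first $t$ rounds. It is $1$-Lipschitz, because $\norm{uu^\top-u'u'^\top}_F^2=2-2\inner{u,u'}^2\le2\norm{u-u'}^2$. Also, since $\sum_j(\Tr Q_j)^2\le\norm I_F^2=D$,
\[
\E f(u')^2\le\frac12\,\E\sum_{j=1}^N\frac{2+(\Tr Q_j)^2}{D(D+2)}\le\frac{N+D}{D^2}=:\omega^2 .
\]
Hence $a_{t+1}\le\omega+(1+2\tau)a_t$, with $a_0=0$. After the last round, we apply (\ref{eq:transport}) to $f(u)=|\inner{w,u}|$, for which $\E f(u')^2=1/D\le\omega^2$. As $(1+2\tau)^R\le e^2$, we obtain
\begin{equation}\label{eq:overlap}
\E\inner{w,u}^2\le e^4(R+1)^2\,\frac{N+D}{D^2}.
\end{equation}
By averaging over the coins, this also holds for randomized algorithms.

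\subsubsection*{Part II: From the Eigenvector to the Spike}

Given $M$ and the coins, $u$ has density proportional to $\exp(\frac{\theta D}2u^\top Mu)$. This density is invariant under the reflection $I-2v_1v_1^\top$. So if we split $u$ into its components along $v_1$ and orthogonal to it, the cross term in $\inner{w,u}^2$ has mean zero. By Lemma~\ref{lem:spec},
\[
\E\inner{w,u}^2\ \ge\ \E\big[\inner{w,v_1}^2\inner{u,v_1}^2\big]\ \ge\ 0.49\cdot\frac12\cdot\frac{\tau^2}8 .
\]
Combined with (\ref{eq:overlap}), this gives $N+D\ge cD^2/R^4$. Since $D\ge CR^4$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{sub:local}

\subsubsection*{Part I: Below the Threshold}

Let $r(w)=w^\top Aw/\norm w^2$, and use the objective $1-r(w)$ on the set $\{w:\inner{w,w_0}=1,\ \norm{w-w_0}\le2\rho\}$. This set contains a multiple of $v_1$. The second derivative along a unit vector $g\perp w_0$ is
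\[
\frac2{\norm w^2}\Big(r(w)-g^\top Ag+\frac{4\inner{g,w}}{\norm w^2}\,g^\top(A-r(w)I)w\Big).
\]
Since $\norm{w-v_1}\le3\rho$, we have $r(w)\ge s_1-9\rho^2$ and $\norm{(A-r(w)I)w}\le\norm{(A-s_1I)w}\le3\rho\norm w$. Also, $g^\top Ag\le s_2+\rho^2$ and $|\inner{g,w}|\le2\rho$. So the second derivative is at least $2(\lambda-34\rho^2)/(1+4\rho^2)\ge\lambda$. Claim (a) follows, with $\psi(w)=w/\norm w$.

\subsubsection*{Part II: The Upper Bound above the Threshold}

Let $\mu(A)=w_0^\top Aw_0+2\rho^2$. This is affine in $A$, and $\mu(A)-s_1\in[\rho^2,2\rho^2]$ on $\Dc=\Ac(\lambda,\rho)$. We use the subproblem
\[
f(z;q,A)=\tfrac12z^\top(\mu(A)I-A)z-\rho^2\inner{q,z},\qquad\norm q\le1 .
\]
It is admissible with $\Gamma=O(1/\lambda)$, and returns $Tq$, where $T=\rho^2(\mu(A)I-A)^{-1}$. The matrix $T\succ0$ has leading eigenvector $v_1$, with eigenvalue $\beta\in[\frac12,1]$. Its other eigenvalues are at most $\beta/(1+g)$, where $g=\min\{1,1/(2\kappa^2)\}$.

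Let $\mathsf T_t$ be the Chebyshev polynomials. For $\gamma\in[\frac14,1]$, their three-term recurrence computes $\mathsf T_t(T/\gamma)w_0$ in $t$ steps, where each query is normalized to unit length. An error made $j$ steps earlier is amplified by at most $(j+1)\max\{1,\mathsf T_j(\beta/\gamma)\}$, and $\mathsf T_i\mathsf T_j\le\mathsf T_{i+j}$ on $[1,\infty)$. By induction, the error in a $\zeta$-rounded run is $O(t^2\zeta\sqrt d)\max\{1,\mathsf T_t(\beta/\gamma)\}$. For a suitable $\zeta=2^{-O(L)}$ this is negligible in what follows.

Take $t=\lceil C/\sqrt g\,\rceil$. If $\beta\le\gamma$, then $\norm{\mathsf T_t(T/\gamma)w_0}\le1$. If $\beta\ge(1+g/16)\gamma$, this norm is at least $3$, since $\inner{w_0,v_1}\ge\frac12$. Bisection with $O(L)$ such tests therefore finds $\gamma$ with $1+g/2\le\beta/\gamma\le1+g$. For this $\gamma$, only the leading eigenvalue of $T/\gamma$ exceeds $1$, and $O(L/\sqrt g)$ further steps give $v_1$ to accuracy $\epsilon$. In total there are $O(\kappa L)$ steps with $d$ variables each, so Lemma~\ref{lem:compile} gives (b).

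\subsubsection*{Part III: The Lower Bound}

Let $D=d-2$ and $R=\lceil C_0b\log^2d\rceil$, where the constant $C_0$ is large enough to cover the rounds counted below. Let $M$ and $\tau=1/R$ be as in Lemma~\ref{lem:rounds}, and assume the event of Lemma~\ref{lem:spec}. The hypothesis on $b$ gives $\sqrt\lambda\le c'\rho\tau$, with $c'$ as small as we like. We use the formulation to solve linear systems in $M$, and then find $v_1(M)$ by inverse iteration. The second step follows the reduction in \cite{bhsw}.

\emph{A family of convex objectives.} Assume $w_0=e_1$, and set
\[
\varphi=\rho/2,\qquad\sigma=\tfrac1{100}\sin^2\varphi,\qquad a=\tfrac12\cos^2\varphi=\tfrac12-50\sigma,\qquad\mu=\mu_0+\tau^2/6 .
\]
For symmetric $Y$ with $\norm Y\le20$, and $q\in\reals^D$ with $\norm q\le\sigma\rho/2$, let
\[
A(Y,q)=\begin{pmatrix}a&0&q^\top\\0&\frac12-a&0\\q&0&B\end{pmatrix},\qquad B=aI-\sigma(\mu I-Y).
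\]
Note that $\frac14I\preceq B\preceq(\frac12-24\sigma)I$. Let $w_\pm=e_1\cos\varphi\pm e_2\sin\varphi$, and view $q$ and $B$ as supported on the last $D$ coordinates. Then $A(Y,q)$ is the average of the two matrices
\[
A_\pm=\tfrac12w_\pm w_\pm^\top+B+\frac{w_\pm q^\top+qw_\pm^\top}{\cos\varphi}.
\]
The sum of the first two terms has leading eigenvector $w_\pm$, eigengap at least $24\sigma$, and non-zero eigenvalues in $[\frac14,\frac12]$. The last term acts within the range of this sum, and has norm at most $\sigma\rho$. Hence $0\preceq A_\pm\preceq I$, the eigengap of $A_\pm$ is at least $22\sigma\ge\lambda$, and its leading eigenvector is within $\rho/8+\rho/2$ of $e_1$. So $A_\pm\in\Ac(\lambda,\rho)$. Since the objective is affine in the input, it is convex and $[0,1]$-valued at $A(Y,q)$.

As $\norm{4M}\le20$, we can apply Lemma~\ref{lem:sim} to this family, with $q$ fixed and $\delta=\frac14$. By Markov's inequality, $b+8$ rounds of $m$ measurements of $M$ yield a $2^{-b}$-minimizer for the input $A(M,q)$, with probability at least $0.99$.

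\emph{Solving a linear system.} Let $H=\sigma(\mu I-M)$ and $g=\sigma\tau^2/12\ge\lambda$. Since $\mu-s_1(M)\in[\frac{\tau^2}{12},\frac{\tau^2}4]$, we have $gI\preceq H\preceq11\sigma I$ and $\norm{H^{-1}}\ge1/(3g)$. Suppose that $x=H^{-1}q$ has norm at most $r=20\sqrt\lambda$. Then $\norm q\le11\sigma r\le\sigma\rho/2$.

The top eigenvalue of $A(M,q)$ is $a+\Delta$ for some $\Delta\ge0$, and by interlacing the second one is at most $a-g$. The leading eigenvector is proportional to $(1,0,x')$, where
\[
x'=(H+\Delta I)^{-1}q,\qquad\norm{x'}\le r,\qquad\Delta=\inner{q,x'}\le11\sigma r^2 .
\]
In particular, $A(M,q)\in\Ac(\lambda,\rho)$. Moreover, $\norm{x-x'}\le r\Delta/g\le132r^3/\tau^2\le r/10$.

Decoding our approximate minimizer, and making its first coordinate non-negative, gives a vector within $\sqrt\lambda$ of this eigenvector with probability at least $0.65$. Repeat this $O(\log d)$ times in parallel with independent seeds, and select a result within $2\sqrt\lambda$ of more than half of the results. With probability at least $1-1/d$, it is within $3\sqrt\lambda$ of the eigenvector. Its last $D$ coordinates $\hat x$ then satisfy
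\[
\norm{\hat x-x}\le3\sqrt\lambda+r^3+r/10\le r/2 .
\]
After rescaling $q$, the same procedure estimates $H^{-1}q$ to within half of any known bound on its norm. We start from the bound $\norm q/g$, and repeat on the residual $q-H\hat x$, which costs one round of $D$ measurements. After $O(\log d)$ repetitions, the error is at most $d^{-3}\norm{H^{-1}}\norm q$.

\emph{Finding the eigenvector.} The top eigenvalue of $H^{-1}$ is at least twice the second one. A random unit vector has correlation at least $1/d$ with $v_1(M)$, with probability at least $0.99$. One step of inverse iteration, with the error above, takes the tangent of the angle to $v_1(M)$ from $t\le d$ to at most $\max\{\frac23t,1\}$. So $O(\log d)$ steps reach squared correlation $\frac12$, and the whole procedure succeeds with probability more than $\frac12$.

It uses $O(b\log^2d)\le R$ rounds, each with $O(m\log d+d)$ measurements. As $b\le d^{1/6}$, we have $R^5=o(d)$, so Lemma~\ref{lem:rounds} applies and gives $m\log d+d\ge cd^2/R^5$. The term $d$ is negligible, and (c) follows. \qed

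\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:cov} and~\ref{thm:loss}}

\subsubsection*{Part I: The Linear Term}

Take a data set consisting of a single uniformly random unit vector $v$. If $z^*$ is a minimizer, then by convexity all points of $(1-2^{-b})z^*+2^{-b}\Zc$ are $2^{-b}$-minimizers. So a uniformly random $z\in\Zc$ satisfies $\inner{\psi(z),v}^2\ge\frac12$ with probability at least $\frac232^{-bm}$. But $\psi(z)$ is independent of $v$, so this probability is at most $2e^{-d/4}$. Hence $m\ge cd/b$.

\subsubsection*{Part II: The Quadratic Term}

Weights can be approximated arbitrarily well by repeating points. So a formulation is also correct on weighted data with eigengap at least $2\lambda$, at precision $b+1$. Let $M$ be as in Lemma~\ref{lem:rounds}, in dimension $D\le d$, and assume the event of Lemma~\ref{lem:spec}. For $\delta\le\frac14$, we define weighted data supported on the first $D$ coordinates:
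\begin{itemize}
\item For a covariance formulation, take data with covariance $\frac1{2D}(I+\frac\delta5M)$. Such data exist, since this matrix is positive semidefinite with trace at most $1$. The eigengap is at least $c\delta/(R^2D)$.
\item For a loss formulation, let $\beta=c\delta\sqrt{D/\log D}$, so that $\beta|M_{ij}|\le\delta$. For each $(i,j)\in\{1,\ldots,D\}^2$ and each sign, give the point $\frac12(e_i\pm e_j)$ the weight $(1\pm\beta M_{ij})/(2D^2)$. The covariance is $\frac1{2D}I+\frac\beta{2D^2}M$, and the eigengap is at least $c\delta/(R^2D^{3/2}\sqrt{\log D})$.
\end{itemize}
In both cases, the leading eigenvector is $v_1(M)$ and the objective is affine in $M$. Replacing $M$ by $\pm M/\delta$ still gives valid weighted data, so Lemma~\ref{lem:sim} applies. If $(2\delta)^R\le2^{-b-9}$, it finds a $2^{-b-1}$-minimizer with probability at least $0.99$. If in addition the eigengap is at least $2\lambda$ and $D\ge CR^4$, then decoding this point gives an algorithm as in Lemma~\ref{lem:rounds}, with $mR$ measurements. Therefore,
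\begin{equation}\label{eq:final}
m\ge cD^2/R^5 .
\end{equation}

For the displayed bounds, take $\delta=\frac14$, $R=b+9$ and $D=\lfloor D_*\rfloor$, where in the two cases respectively,
\[
D_*=\min\big\{d,\ c/(\lambda b^2)\big\}\qquad\text{or}\qquad D_*=\min\big\{d,\ c\,(\lambda b^2\sqrt{\log d})^{-2/3}\big\}.
\]
If $D\ge CR^4$, then (\ref{eq:final}) gives $m\ge cD_*^2/b^5$. Otherwise $D_*^2/b^5=O(d/b)$, and Part I gives the same inequality. Substituting $D_*$ proves both bounds.

For the $\Omega(d^2)$ bounds, take $D=d$, $\delta=d^{-\alpha/2}$ and the constant $R=\lceil4K/\alpha\rceil+1$. All conditions for (\ref{eq:final}) then hold for large $d$.

Finally, consider a sequence of $J$ problems. In Part I, we choose a uniform point in each feasible set, and succeed with probability at least $\frac232^{-Jbm}$. In Part II, we apply Lemma~\ref{lem:sim} to each problem in turn, with $b+9+\lceil\log_2J\rceil$ rounds, and use a union bound. \qed

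\subsection{Proof of the Upper Bound in Theorem~\ref{thm:cov}}

\subsubsection*{Part I: An Algorithm with Exact Measurements}

Let $A\succeq0$ have trace at most $2$ and eigengap at least $\lambda$. We find $v_1$ to accuracy $\epsilon$, with probability at least $0.9$, in $O(L^2)$ rounds of $O(d+\lambda^{-2})$ measurements. The method is inverse iteration, preconditioned by a sample as in \cite{gss}. Here the sample is a sketch of the coordinates.

\emph{Sketching.} First, $O(\log d)$ power iterations give $s\in[s_1/2,s_1]$, with probability at least $0.99$. Let $p=\lceil Cs/\lambda^2\rceil$, let $S\in\reals^{d\times p}$ have independent $N(0,1/p)$ entries, and define
\[
B=S^\top AS,\qquad\tilde A=A^{1/2}SS^\top A^{1/2}.
\]
These matrices have the same non-zero eigenvalues. Since $\tilde A$ is the empirical covariance of $p$ samples from $N(0,A)$, we have $\E\norm{\tilde A-A}\le C(\sqrt{s_1\Tr A/p}+\Tr A/p)$ by \cite{kl}. So with probability at least $0.98$, $\norm{\tilde A-A}\le\lambda/8$ and $\Tr B\le200$. In particular, $\frac78s\le s_1(B)\le3$.

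\emph{Compressing the sketch.} Let $k=\lceil4000/s\rceil$, so that $pk=O(\lambda^{-2})$. Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue at least $s/10$. We find a projection $P$ of rank at most $k$ such that $\norm{(I-P)\Pi}^2\le\lambda/32$. If $k\ge p$, take $P=I$. Otherwise, let $P$ project onto the range of $B^jG$, for a standard Gaussian $G\in\reals^{p\times k}$. Let $G_1$ be the top $k$ rows of $G$ in the eigenbasis of $B$, and $G_2$ the rest. Since $s_{k+1}(B)\le s/20$, we have $\norm{(I-P)\Pi}\le2^{-j}\norm{G_2G_1^{-1}}$, which is at most $2^{-j}Cp$ with probability $0.99$. So $j=O(L)$ rounds of $pk$ measurements suffice.

One more round gives $BP$, and hence $\hat B=B-(I-P)B(I-P)$. For a unit vector $y$,
\[
0\le y^\top(B-\hat B)y\le3\norm{\Pi(I-P)y}^2+\tfrac s{10}\norm{(I-P)y}^2\le\tfrac\lambda8+\tfrac s5\norm{(I-\Pi)y}^2 .
\]
Thus $s_1(B)-s_1(\hat B)\in[0,\lambda/8]$. For $\mu=s_1(\hat B)+\lambda/2$, we get $\mu-s_1(A)\in[\frac\lambda4,\frac{5\lambda}8]$, and
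\[
\mu I-B\ \succeq\ \tfrac{3\lambda}8I+\tfrac{3s}4(I-\Pi)\ \succeq\ B-\hat B .
\]
Consequently, $\mu I-B\preceq\mu I-\hat B\preceq2(\mu I-B)$.

\emph{Inverse iteration.} Define
\[
K=\mu^{-1}\big(I+A^{1/2}S(\mu I-\hat B)^{-1}S^\top A^{1/2}\big).
\]
With $B$ in place of $\hat B$, this would equal $(\mu I-\tilde A)^{-1}$, by the Woodbury identity. Also, $\mu I-\tilde A$ lies between $\frac12$ and $\frac32$ times $\mu I-A$. Therefore,
\[
\tfrac13(\mu I-A)^{-1}\preceq K\preceq2(\mu I-A)^{-1}.
\]
So the iteration $x\leftarrow x+\frac12K(y-(\mu I-A)x)$ converges to $(\mu I-A)^{-1}y$ at rate $5/6$, in the norm defined by $\mu I-A$. The top eigenvalue of $(\mu I-A)^{-1}$ is at least twice the second one. Start from $A^{1/2}w$ for a random unit vector $w$; its normalization has correlation at least $1/d$ with $v_1$, with probability $0.99$. Then $O(L)$ inverse iterations, each with $O(L)$ inner steps, give $v_1$ to accuracy $\epsilon$.

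We store each vector as $A^{1/2}a$, with $a$ known. Applying $A$ or $K$ in this representation only requires the product $Aa$, which is one round of $d$ measurements. At the end we output $Aa/\norm{Aa}$, whose angle to $v_1$ is no larger than that of $A^{1/2}a$.

\subsubsection*{Part II: Tolerating the Rounding}

Now let $\Dc=\{A\succeq0:\Tr A\le1\}$, and let $A\in\Dc$ have eigengap at least $\lambda$. Let $\sigma=\lambda\epsilon/(1000d)$ and $A'=A+\sigma(W+3I)$, where $W$ is a $d\times d$ GOE matrix. With probability at least $0.99$, we have $A'\succeq0$ and $\Tr A'\le2$, the eigengap of $A'$ is at least $\lambda/2$, and $v_1(A')$ is within $\epsilon/2$ of $\pm v_1(A)$. So it suffices to run Part I on $A'$, with parameters $\lambda/2$ and $\epsilon/2$.

Let $N$ be the number of its measurements. If $N>d(d+1)/2$, the semidefinite program already proves the claim. Otherwise we may take the measurement matrices $Q_j$ to be orthonormal. We can then simulate the run on $A'$ by measuring $\inner{Q_j,A}$, and adding $3\sigma\Tr Q_j$ and an independent $N(0,2\sigma^2/d)$ variable. If each $\inner{Q_j,A}$ is first rounded to a grid of width $\zeta$, the relative entropy between the two laws of the simulated answers is at most $Nd\zeta^2/(4\sigma^2)$. For $\zeta=\sigma/(100\sqrt{Nd})$, Pinsker's inequality shows that the success probability drops by at most $0.01$.

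The resulting algorithm is admissible with $\Gamma=2$. Apply Lemma~\ref{lem:compile}, and let $\ell(z,x)=\Lc_{xx^\top}(z)$. This loss is convex because $xx^\top\in\Dc$. \qed

\subsection{Proof of Theorem~\ref{thm:saddle}}

Let $\Dc=\{A:0\preceq A\preceq I\}$. For a fixed $\alpha\in[\lambda/2,1]$, and parameters $\mu\in[0,1]$ and $\norm q\le1$, consider
\[
f(z,y;\mu,q,A)=\tfrac\alpha2\norm z^2-\alpha\inner{q,z}+y^\top(\mu I-A)z-\tfrac\alpha2\norm y^2 .
\]
Its stationary point is $z=Tq$ and $y=(\mu I-A)z/\alpha$, where $T=\alpha^2(\alpha^2I+(\mu I-A)^2)^{-1}$. Both vectors have norm at most $1$. So this subproblem is admissible with $\Gamma=O(1/\lambda)$, wherever $\mu$ lies relative to the spectrum.

Pick a random unit vector $w$, so that $|\inner{w,v_1}|\ge1/d$ with probability at least $0.99$. We maintain an interval $[\mu-\alpha,\mu]$ containing $s_1$, starting from $[0,1]$. The leading eigenvector of $T$ is then $v_1$, with eigenvalue $1/(1+x^2)\ge\frac12$, where $x=(\mu-s_1)/\alpha\in[0,1]$. For $t=O(\log d)$, the quantity $\norm{T^tw}^{1/t}$ gives this eigenvalue to within one percent. This confines $x$ to an interval of length $\frac12$, so we can halve $\alpha$.

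After $O(L)$ such phases we have $\alpha\le\lambda$, and the top eigenvalue of $T$ is at least twice the second one. Then $O(L)$ power iterations give $v_1$ to accuracy $\epsilon$. Throughout, $\norm T\le1$ and $\norm{T^tw}\ge2^{-t}/d$ with $t=O(L)$, so rounding to a suitable width $\zeta=2^{-O(L)}$ is harmless. The algorithm has $O(L^2)$ steps with $2d$ variables each. Lemma~\ref{lem:compile}, with $\ell(z,y,x)=\Lc_{xx^\top}(z,y)$, completes the proof. \qed

\end{document}
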